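# A Short Convergence Proof for Quantity-Aware Robust Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

FedRA is an aggregation rule for federated learning, designed for attackers who falsify both their updates and the sizes of their datasets. Yi et al. stated a convergence theorem for it on smooth non-convex losses. Their argument uses three exponential-moment lemmas and a case analysis of the selected client. In this paper, we prove convergence from a single second-moment estimate. It needs no tail assumption, no case analysis and no upper bound on the sizes that attackers report.

The constant printed in the original theorem is incorrect in general. Suppose $m$ of the $n>2m+2$ clients are malicious. When one client is selected, as in the original proof, we recover the printed constant in a range that includes all $n\ge 3m$. We recover it for all $n>2m+2$ once a count of benign neighbors is corrected. The same estimate covers the weighted average used by the algorithm. Counterexamples show that a correction is necessary in both settings.

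## 1 Introduction

In federated learning, a server usually weights each client's update by its *quantity*, the number of samples it claims to hold [7]. An attacker can lie about this number. FedRA, due to Yi et al. [10], therefore scores updates and quantities together and averages the clients with the lowest scores.

The main theorem of [10], numbered Theorem 5 there, bounds the expected squared gradient along the iterates. Its proof first bounds the error of one selected client multiplied by the square root of that client's quantity. This requires three lemmas on sub-exponential variables. It also requires separate arguments for benign and malicious selections, an auxiliary average of neighbors, and a comparison with a benign non-neighbor.

That proof has three gaps:

1. It credits a malicious client with $n-m-2$ benign neighbors, although only $n-2m-1$ are guaranteed.
2. It uses a first-moment bound where a second moment is needed.
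3. It applies a bound for one client to an algorithm that averages many.

In this paper, we bound the second moment of the aggregate directly. Up to a common term, the error of any client is controlled by its score divided by the square root of its quantity. After squaring, this divisor cancels the client's aggregation weight. What remains is the sum of the smallest squared scores, which is at most the same sum over a fixed set of benign clients.

Our contributions are the following:

- We give a short proof of convergence under finite variance, for every $n>2m+2$ and any number of selected clients up to $n-m$ (Proposition 1 and Theorem 1). The whole proof is in Appendices A.1 and A.2.
- We show that the printed theorem cannot hold in general (Proposition 2).
- As a supplement, we bound the quantity-weighted error considered in [10] without restricting malicious quantities (Proposition 3).

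## 2 Related Works

### 2.1 Weighted Aggregation

McMahan et al. [7] weight updates by quantities. Portnoy et al. [8] observe that quantities can be falsified and respond by truncating them. Dahan and Levy [5] analyze weighted robust rules in terms of the fraction of total weight held by attackers. In FedRA that fraction is under the attackers' control.

### 2.2 Analyses of Krum

FedRA's score is a variant of the Krum score of Blanchard et al. [3], and the proof in [10] follows the pattern of theirs. Farhadkhani et al. [6] and Allouah et al. [1] give deterministic analyses based on the overlap between a neighborhood and the benign set. Sharma et al. [9] formalize a counting bound for Krum and discuss attackers who submit identical vectors.

The closest argument to ours is that of Bareilles et al. [2, Section 4] for MultiKrum. We share two ideas with it: averaging over the overlap, and comparing the selected scores with benign scores in total. These results concern unweighted rules with squared Euclidean distances, so they do not imply a bound for FedRA. Our argument adds the cancellation of the reported weights, and it uses no Euclidean variance identity. The final descent step is standard and also appears in [10].

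## 3 Problem Definition

Let $F(\mathbf w)=\mathbb E_{z\sim\mathcal D}f(\mathbf w;z)$ be a population loss on $\mathbb R^d$, or on a convex domain containing the iterates. Each round involves $n$ clients, of which $m$ are malicious, with $n>2m+2$. Write

$$h=n-m,\qquad k=n-m-2,\qquad r=n-2m-1\ge2,\qquad \kappa=k/r .$$

Client $i$ submits an update $\mathbf g^i$ and a quantity $q^i\ge1$. A benign update is the average of $\nabla f(\mathbf w_t;z)$ over the client's $q^i$ samples.

Within a round, we number the benign clients $1,\dots,h$ so that $q^1\le\dots\le q^h$. We put $S_\ell=q^1+\dots+q^\ell$, with $S_\ell=0$ for $\ell\le0$, and $\boldsymbol\mu=\nabla F(\mathbf w_t)$.

## 4 Threat Model

**Attacker's Knowledge.** Our upper bounds allow the attacker to see the history, the aggregation rule and all current benign submissions. The attackers in our counterexamples see only the current model.

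**Attacker's Capability.** Malicious clients may collude. Each may submit any vector and any quantity that is at least $1$.

## 5 Methodology

We recall FedRA with the parameters of the analysis in [10]: the exponent is $\gamma=1/2$ and the server uses the true $m$. Define

$$Q(i,j)=\frac{\|\mathbf g^i-\mathbf g^j\|_1}{\sqrt{1/q^i+1/q^j}},\qquad s(i)=\sqrt{q^i}\sum_{j\in N_i}Q(i,j).$$

Here $N_i$ consists of $i$ and its *neighbors*, the $k$ other clients with the smallest $Q(i,\cdot)$. Including $i$ does not change the score.

The server takes the set $\mathcal C$ of the $c$ clients with the lowest scores and sets

$$\mathbf g_t=\frac{\sum_{i\in\mathcal C}q^i\mathbf g^i}{\sum_{i\in\mathcal C}q^i},\qquad \mathbf w_{t+1}=\mathbf w_t-\eta\,\mathbf g_t .$$

The proof in [10] treats $c=1$, while its fixed-ratio algorithm uses $c=n-m-1$. We allow any fixed $c$ with $1\le c\le h$.

## 6 Theoretical Analysis

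### 6.1 Definitions and Assumptions

**Assumption 1** (Finite variance). For every $\mathbf w$, the gradient $\nabla f(\mathbf w;z)$ has mean $\nabla F(\mathbf w)$, and its $a$-th coordinate has variance at most $\sigma_a^2$. Write $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_d)$.

**Assumption 2** (Smoothness). $\nabla F$ is $L_F$-Lipschitz in the Euclidean norm.

**Assumption 3** (Minimizer). $F$ attains its minimum at some $\mathbf w^*$.

**Assumption 4** (Independent samples). Given the past, the participating clients and the benign quantities, the benign samples of a round are independent with law $\mathcal D$.

The conditioning in Assumption 4 is implicit in [10], where a bound for a fixed model is applied at the random point $\mathbf w_t$. Proposition 2(c) shows that it cannot be dropped.

Yi et al. also assume sub-exponential gradients, with parameters that imply

$$\mathbb E\,e^{\lambda(\partial_af(\mathbf w;z)-\partial_aF(\mathbf w))}\le e^{\lambda^2\sigma_a^2/2}\qquad\text{for }|\lambda|\sigma_a\le\sqrt{2\ln(2n)}. \tag{1}$$

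They further require every malicious quantity to be below $S_k$. Our convergence proof uses neither hypothesis.

**Definition 1** (Convergence constant). Let $X$ be a function of the benign quantities, with value $X_t$ in round $t$. FedRA *converges with constant $X$* if, for $\eta=1/L_F$ and every $T\ge1$,

$$\min_{0\le t\le T}\mathbb E\|\nabla F(\mathbf w_t)\|_2^2\le\frac{2L_F}{T}\,\mathbb E[F(\mathbf w_0)-F(\mathbf w^*)]+\frac{\|\boldsymbol\sigma\|_1^2}{T}\sum_{t=0}^{T-1}\mathbb E X_t^2 . \tag{2}$$

The last expectation matters only when the participating clients are random.

To state the constant of [10], put $\Lambda=\sqrt{2\ln(2h)}$ and

$$A=\sqrt{2\ln2}\,h+m\Lambda,\qquad B_\ell=\frac{(q^h+1)\sqrt{q^1}}{S_\ell},\qquad C=\Lambda+\sqrt{2\ln2},\qquad \Delta_\ell=AB_\ell+C .$$

The printed theorem asserts convergence with constant $\Delta_k$. Correcting the neighbor count turns this into $\Delta_r$.

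The formula for $B$ in [10] contains a minimum over benign clients whose argument is missing. We read it as $\min_i\sqrt{q^i}$, as the proof there indicates. Reading it as $\min_iq^i$ would change none of our conclusions.

### 6.2 FedRA Converges

**Proposition 1.** *Under Assumptions 1 and 4, and with the conditioning of Assumption 4, every round satisfies*

$$\mathbb E\|\mathbf g_t-\boldsymbol\mu\|_1^2\le K^2\|\boldsymbol\sigma\|_1^2,$$

*where*

$$K=\kappa\sqrt{(1+1/q^1)\,\rho}+\sqrt{h/r},\qquad \rho=\frac{S_c}{\max(c,S_{c-m})}.$$

The proof is in Appendix A.1. No malicious update or quantity appears in $K$.

**Theorem 1.** *Under Assumptions 1–4, FedRA converges with constant $K$. It also converges with each of the following constants, because each is at least $K$:*

- *(a) the printed constant $\Delta_k$, if $c=1$ and $\kappa\le\Lambda$;*
- *(b) the corrected constant $\Delta_r$, if $c=1$;*
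- *(c) the corrected constant $\Delta_r$, if $c=n-m-1$ and $\kappa\le\Lambda$, and hence the printed constant $\Delta_k$ if $c=n-m-1$ and $m\le1$.*

*The condition $\kappa\le\Lambda$ holds whenever $n\ge3m$.*

The proof is in Appendix A.2.

### 6.3 The Printed Theorem Needs Correction

**Proposition 2.** *Inequality (2) with $X=\Delta_k$ fails for some one-dimensional problem satisfying the hypotheses of [10] in each of these cases:*

- *(a) $\kappa>40\Lambda$ and $1\le c\le h$, for example when $n=603$ and $m=300$;*
- *(b) $c=n-m-1$ and $m\ge2$;*
- *(c) $m=0$, if clients may reuse their samples across rounds.*

*Assumption 4 holds in (a) and (b).*

The proof is in Appendix A.3. For $c=n-m-1$, the printed theorem therefore holds exactly when $m\le1$. For $c=1$, it holds when $\kappa\le\Lambda$ and fails when $\kappa>40\Lambda$. Between these thresholds we prove the corrected statement and leave the printed one undecided.

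### 6.4 FedRA is Quantity-robust

Proposition 1 of [10] bounds the error of the lowest-scoring client multiplied by the square root of its quantity. Our convergence proof bypasses it, and the example in Proposition 2(a) also refutes its printed constants. Since that error is of independent interest, we give a replacement.

**Proposition 3.** *Suppose Assumptions 1 and 4 and condition (1) hold. Let $i$ have the lowest score, with ties resolved in favor of the smaller quantity. Let $\bar{\mathbf g}$ be the quantity-weighted average of its benign neighbors. Then, for arbitrary malicious quantities and with the conditioning of Assumption 4,*

$$\mathbb E\big[\sqrt{q^i}\,\|\mathbf g^i-\bar{\mathbf g}\|_1\big]\le kB_{r-1}\|\boldsymbol\sigma\|_1,\qquad \mathbb E\big[\sqrt{q^i}\,\|\mathbf g^i-\boldsymbol\mu\|_1\big]\le(1+\sqrt2)\,\Delta_r\|\boldsymbol\sigma\|_1 .$$

The proof is in Appendix A.4. The tie rule matters because attackers who copy an update shared by $r$ benign clients score zero, whatever quantity they report.

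## 7 Conclusion

The convergence of FedRA follows from a variance computation, the triangle inequality and one cancellation of weights. The resulting bound holds for all $n>2m+2$ and does not depend on malicious quantities. It implies the constant printed by Yi et al. in the ranges given in Theorem 1, and our counterexamples show that this constant is not valid in general.

## References

[1] Y. Allouah, S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot, and J. Stephan. 2023. Fixing by Mixing: A Recipe for Optimal Byzantine ML under Heterogeneity. In *AISTATS*.

[2] G. Bareilles, W. Bouaziz, J. Fageot, and E.-M. El-Mhamdi. 2026. Byzantine Machine Learning: MultiKrum and an Optimal Notion of Robustness. arXiv:2602.03899.

[3] P. Blanchard, E.-M. El-Mhamdi, R. Guerraoui, and J. Stainer. 2017. Machine Learning with Adversaries: Byzantine Tolerant Gradient Descent. In *NIPS*.

[4] S. Boucheron, G. Lugosi, and P. Massart. 2013. *Concentration Inequalities*. Oxford University Press.

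[5] T. Dahan and K. Y. Levy. 2025. Weight for Robustness: A Comprehensive Approach towards Optimal Fault-Tolerant Asynchronous ML. arXiv:2501.09621.

[6] S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot, and J. Stephan. 2022. Byzantine Machine Learning Made Easy by Resilient Averaging of Momentums. In *ICML*.

[7] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. 2017. Communication-Efficient Learning of Deep Networks from Decentralized Data. In *AISTATS*.

[8] A. Portnoy, Y. Tirosh, and D. Hendler. 2020. Towards Federated Learning with Byzantine-Robust Client Weighting. arXiv:2004.04986.

[9] A. Sharma, K. Parewa, and S. Kumar. Mechanized Verification of Byzantine-Resilient Gradient Aggregation in Federated Learning. arXiv:2612.46395.

[10] J. Yi, F. Wu, H. Zhang, B. Zhu, G. Sun, and X. Xie. 2022. Robust Quantity-Aware Aggregation for Federated Learning. arXiv:2205.10848.

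## A Theoretical Proof

### A.1 Proof of Proposition 1

*Proof.* **Benign scores are small.** Let $j\ne l$ be benign. The $a$-th coordinates of $\mathbf g^j-\boldsymbol\mu$ and of $(\mathbf g^j-\mathbf g^l)/\sqrt{1/q^j+1/q^l}$ have mean zero and variance at most $\sigma_a^2$. Also, $s(j)\le\sqrt{q^j}\sum_lQ(j,l)$, where $l$ runs over any fixed $k$ other benign clients. Minkowski's inequality gives

$$\mathbb E\|\mathbf g^j-\boldsymbol\mu\|_1^2\le\|\boldsymbol\sigma\|_1^2,\qquad \mathbb E\,s(j)^2\le k^2q^j\|\boldsymbol\sigma\|_1^2 . \tag{3}$$

**Scores control errors.** Put $\theta=\sqrt{1+1/q^1}$ and $V=\big(\frac1r\sum_{j=1}^h\|\mathbf g^j-\boldsymbol\mu\|_1^2\big)^{1/2}$. For any client $i$, the set $N_i$ contains at least $k+1-m=r$ benign clients $j$. Each of them satisfies

$$\|\mathbf g^i-\boldsymbol\mu\|_1\le\theta\,Q(i,j)+\|\mathbf g^j-\boldsymbol\mu\|_1 .$$

Average over $r$ of them and apply Cauchy–Schwarz to the last term:

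$$\|\mathbf g^i-\boldsymbol\mu\|_1\le\frac{\theta\,s(i)}{r\sqrt{q^i}}+V. \tag{4}$$

**The weights cancel.** Let $W=\sum_{i\in\mathcal C}q^i$. Average (4) with weights $q^i/W$, apply Jensen's inequality, and use that $\mathcal C$ holds the $c$ lowest scores:

$$\|\mathbf g_t-\boldsymbol\mu\|_1\le\frac\theta r\Big(\sum_{i\in\mathcal C}\frac{q^i}{W}\cdot\frac{s(i)^2}{q^i}\Big)^{1/2}+V\le\frac\theta r\Big(\frac1W\sum_{j=1}^c s(j)^2\Big)^{1/2}+V .$$

All quantities are at least $1$, and at least $c-m$ selected clients are benign. Hence $W\ge\max(c,S_{c-m})$. By (3), the two terms on the right have root mean square at most $\kappa\theta\sqrt\rho\,\|\boldsymbol\sigma\|_1$ and $\sqrt{h/r}\,\|\boldsymbol\sigma\|_1$. Minkowski's inequality finishes the proof. ∎

### A.2 Proof of Theorem 1

*Proof.* **Descent.** For $\eta=1/L_F$, smoothness gives

$$2L_F\big(F(\mathbf w_{t+1})-F(\mathbf w_t)\big)\le\|\mathbf g_t\|_2^2-2\langle\boldsymbol\mu,\mathbf g_t\rangle=\|\mathbf g_t-\boldsymbol\mu\|_2^2-\|\nabla F(\mathbf w_t)\|_2^2 .$$

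Sum over $t<T$ and take expectations. Since $F(\mathbf w_T)\ge F(\mathbf w^*)$ and $\|\cdot\|_2\le\|\cdot\|_1$, Proposition 1 yields (2) with $X=K$.

**Comparison of constants.** Since $r\ge2$, we have $\sqrt{h/r}\le\sqrt{1+\kappa}\le1+\kappa/2$. Also $\sqrt{2\rho}\le\rho+\frac12$ and $\sqrt{q^1+1}\le\sqrt{q^1}+\frac12$, and $\rho\le q^1$ when $c=1$. Thus

$$K\le\kappa\rho+\kappa+1\quad\text{always},\qquad K\le\kappa\sqrt{q^1}+\kappa+1\quad\text{if }c=1. \tag{5}$$

Next, $A\ge k+m\Lambda$, $B_\ell\ge\sqrt{q^1}/\ell$ and $C\ge\Lambda+1$. If $\kappa\le\Lambda$, then $A\ge\kappa(r+m)=\kappa(k+1)$ and $C\ge\kappa+1$. Each claim now follows from (5).

(a) Here $AB_k\ge\kappa\sqrt{q^1}$.

(b) With no condition on $\kappa$, we have

$$\Delta_r\ge\kappa\sqrt{q^1}+\Lambda\,\frac{k+1}{r}+1, \tag{6}$$

and the middle term is at least $\kappa$.

(c) Here $c=k+1$ and $c-m=r$, so $\kappa\rho\le\kappa(k+1)q^h/S_r\le AB_r$. If $m\le1$, then $r\ge k$, so $\kappa\le1<\Lambda$ and $\Delta_r\le\Delta_k$.

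Finally, if $m\ge2$ and $n\ge3m$, then $h\ge4$ and $\kappa\le2<\Lambda$. ∎

### A.3 Proof of Proposition 2

*Proof.* In all three examples $L_F=\sigma=1$, and (1) holds for every real $\lambda$.

In (a) and (b), take $f(w;z)=(w-z)^2/2$ with $z$ centered and of variance $1$, so that $F'(w)=w$. Every attacker submits the update $w_t-R$ and the quantity $1<S_k$. Then $w_{t+1}$ is the weighted average of the selected clients' sample means, with each attacker counted as having mean $R$. The right side of (2) equals $w_0^2/T+\Delta_k^2$.

**(a)** Let $z$ be a uniform sign, let all quantities be $1$, and set $w_0=R=\kappa/4$. The hypothesis gives $\kappa>72$, and hence $k>144$ and $\Lambda>2$. We omit the factor $1/\sqrt2$ common to all scores.

An attacker is at distance zero from $m-1$ other clients, so its score is at most $r(R+1)<k/3$. By Chebyshev's inequality, with probability at least $1-4/h>0.9$, neither sign is held by more than $3h/4$ benign clients. On this event every benign score is at least

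$$2(k-3h/4+1)=k/2-1>k/3 .$$

Attackers then make up a fraction at least $m/h=1-(r+1)/h>0.9$ of $\mathcal C$. So $w_{t+1}\ge0.9R-0.1\ge0.8R$ on this event, and $\mathbb Ew_t^2>R^2/2$ for every $t$.

On the other hand,

$$\Delta_k=2A/k+C\le3\Lambda+4\le5\Lambda<R/2 .$$

Hence (2) fails at $T=4$. For $c=1$, both expectations in Proposition 3 are at least $0.9(R-1)>\Delta_k$, which also refutes Proposition 1 of [10].

**(b)** Let $z$ be standard normal. Give $r$ benign clients quantity $1$ and the other $m+1$ quantity $P$. Since $m\ge2$, we have $S_k=r+(m-1)P\ge P+1$. Thus $\Delta_k\le A+C$ for all $P$ and $R$. Choose $R>0$ so that $w_0:=mR/c$ satisfies $w_0^2>8(A+C)^2$.

Let $P\to\infty$. The scores of the $r+m=c$ clients of quantity $1$ stay bounded in probability. Now take a client $i$ of quantity $P$. For benign $j\ne i$, the value $Q(i,j)$ is distributed as $|\mathcal N(0,1)|$. For malicious $j$, it tends to $R$ in probability. Hence $s(i)\ge\sqrt P\min_{j\ne i}Q(i,j)\to\infty$ in probability.

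For large $P$, the clients of quantity $1$ are therefore exactly the selected ones with probability at least $3/4$. This probability does not depend on $w_t$. The $r$ benign samples of these clients have a nonnegative sum with probability $1/2$. So $w_{t+1}\ge w_0$ with probability at least $1/4$. It follows that $\mathbb Ew_t^2\ge w_0^2/4$ for every $t$, and (2) fails at $T=8$.

**(c)** Fix an integer $G\ge1$ and let $F'(w)=\max(-G,\min(w,G))$. A sample is an independent sequence $z=(z_b)_{b\in\mathbb Z}$, where each $z_b$ is a sum of $G^2$ independent uniform signs divided by $G$. For $w=3G(b+u)$ with $0\le u\le1$, set

$$f'(w;z)=F'(w)+z_b\cos(\pi u/2)+z_{b+1}\sin(\pi u/2).$$

The noise is a combination of independent signs whose squared coefficients sum to $1$. So it has variance $1$ and satisfies (1). The same $n$ clients take part in every round, and each keeps one sample throughout.

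Call the interval $[3Gb,3G(b+1)]$, with $b\ge1$, a *wall* if $z_b=z_{b+1}=-G$ for all clients. Inside a wall every update is nonpositive, and every step has length below $3G$. Hence iterates that start to the right of a wall never pass it.

For odd $b$, the wall events are independent and have the same positive probability. If $w_0$ is large enough, a wall therefore lies to its left with probability at least $1/2$. Then $\mathbb EF'(w_t)^2\ge G^2/2$ for all $t$. Since $\Delta_k$ does not depend on $G$, inequality (2) fails when $G$ and then $T$ are chosen large. ∎

### A.4 Proof of Proposition 3

*Proof.* By (3), $\mathbb Es(i)\le\mathbb Es(1)\le k\sqrt{q^1}\|\boldsymbol\sigma\|_1$. Client $i$ has at least $r-1$ benign neighbors $j$, and each satisfies $q^j\|\mathbf g^i-\mathbf g^j\|_1\le(q^h+1)Q(i,j)$. Hence

$$\sqrt{q^i}\,\|\mathbf g^i-\bar{\mathbf g}\|_1\le(q^h+1)\,s(i)/S_{r-1},$$

which gives the first bound.

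For the second, write $s(i)=\sqrt{q^i}\,D$ and choose a benign $j\in N_i$ with $Q(i,j)\le D/r$. We claim that

$$\sqrt{q^i}\le(1+\sqrt2\,\kappa)\sqrt{q^j}. \tag{7}$$

We may assume $q^i>q^j$. For every $l$, the coefficient $(1/q^j+1/q^l)^{-1/2}$ is then at most $(1/q^i+1/q^l)^{-1/2}$. It is also at most $\sqrt2\,(1/q^i+1/q^j)^{-1/2}$. The triangle inequality gives

$$Q(j,l)\le Q(i,l)+\sqrt2\,Q(i,j).$$

Sum over the $k$ clients $l\in N_i\setminus\{j\}$ and use the tie rule:

$$\sqrt{q^i}\,D=s(i)<s(j)\le\sqrt{q^j}\,(1+\sqrt2\,\kappa)D .$$

This forces $D>0$ and proves (7). With $\theta$ as in Appendix A.1, it follows that

$$\sqrt{q^i}\,\|\mathbf g^i-\boldsymbol\mu\|_1\le\frac{\theta\,s(i)}r+(1+\sqrt2\,\kappa)\max_{l\le h}\sqrt{q^l}\,\|\mathbf g^l-\boldsymbol\mu\|_1 . \tag{8}$$

We bound the maximum by the usual exponential-moment argument [4, Section 2.5]. Fix a coordinate $a$ with $\sigma_a>0$ and put $Y_l=\sqrt{q^l}\,(g^l_a-\mu_a)/\sigma_a$. By (1) and independence, $\mathbb Ee^{\pm\Lambda Y_l}\le e^{\Lambda^2/2}$. Jensen's inequality gives

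$$e^{\Lambda\,\mathbb E\max_l|Y_l|}\le2h\,e^{\Lambda^2/2}=e^{\Lambda^2}.$$

Summing over coordinates, the maximum in (8) has mean at most $\Lambda\|\boldsymbol\sigma\|_1$. The mean of the right side of (8) is therefore at most

$$\big(\kappa\sqrt{q^1+1}+(1+\sqrt2\,\kappa)\Lambda\big)\|\boldsymbol\sigma\|_1\le(1+\sqrt2)\,\Delta_r\|\boldsymbol\sigma\|_1 .$$

The last step uses (6) and $(k+1)/r\ge\max(1,\kappa)$. ∎
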